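# Partial Covering with Implicit Sets and a Sublogarithmic Approximation for 1/3-Balanced Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *generalized partial cover*, elements have profits, sets have costs, and one seeks the cheapest subcollection that covers a prescribed total profit. Könemann, Parekh and Segev reduced this problem to its prize-collecting version when the sets are listed explicitly, and asked what can be done when there are exponentially many. We answer this question up to a constant factor. Suppose that we have a Lagrangian multiplier preserving $r$-approximation for the prize-collecting version, and an algorithm that exceeds a given budget by a factor $\gamma$ while collecting half of the profit available within it. Then partial cover has an $(r+6\gamma)$-approximation. Conversely, an approximation for partial cover supplies both algorithms.

Our main application is to cuts in undirected edge-weighted graphs. We give an $O(\log^{3/4}n)$-approximation for small-set expansion that works for every size bound and exceeds it by a factor of at most $1+\epsilon$, for any fixed $\epsilon>0$. The reduction turns it into $O(\log^{3/4}n)$-approximations, with no violation of any constraint, for single-source partial multicut and for minimum $b$-balanced cut with any fixed $b<1/2$. These algorithms are randomized and run in polynomial time. To our knowledge, the best previous guarantee for all three problems, in the worst case over their parameters, was $O(\log n)$. Our results do not cover minimum bisection ($b=1/2$).

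**Keywords:** Partial cover, Lagrangian relaxation, balanced cut, small-set expansion.

## 1 Introduction

Many optimization problems ask for the cheapest way to meet a quota: span $k$ vertices by a tree, connect $k$ demand pairs, or cut $k$ terminals off from a source. Coming close to the quota is often much easier than meeting it. The usual remedy is to collect half of what is missing and repeat (see, for example, [3]), and this multiplies the cost by a logarithm.

The common form of these problems is *generalized partial cover*. We are given a ground set $U$ with profits $p$, a family $\mathcal S\subseteq 2^U$ with costs $c$, and a quota $P$. We must find a cheapest subcollection whose union has profit at least $P$.

Könemann, Parekh and Segev [15] showed that a Lagrangian multiplier preserving $r$-approximation for the prize-collecting version yields a $(\frac43+\epsilon)r$-approximation. Mestre [20] proved that the loss of $\frac43$ is unavoidable if one only varies the multiplier and combines the returned sets. Later reductions start from LP-based algorithms for full coverage [14, 7, 4]. These general reductions need an explicit list of sets, and implicit families have been treated one problem at a time. The last open question of [15] asks for an extension to exponentially large families.

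Cuts show what is at stake. If every vertex set is available at the price of its boundary, the prize-collecting problem is a minimum cut computation. Yet the best factor we know of for meeting a quota is $O(\log n)$, which follows from Räcke's decomposition of 2008 [23]. The same holds for finding the cheapest cut with at least a third of the vertices on each side. The $O(\sqrt{\log n})$ bound of Arora, Rao and Vazirani [2] applies only if the output may be less balanced than the optimum it is compared with.

### 1.1 The suggested method

**Preliminaries.** In a *covering problem*, the set $U$ is listed, while $\mathcal S$ and $c$ may be implicit. A *solution* is a subcollection of $\mathcal S$. In expressions such as $p(T)$ and $U\setminus T$, a solution $T$ stands for the set it covers. We use two kinds of polynomial-time algorithms, with known factors $r,\gamma\ge1$.

* An *$r$-LMP algorithm* receives arbitrary nonnegative penalties $\pi$. It returns a solution $T$ with $c(T)+r\pi(U\setminus T)\le r\,(c(O)+\pi(U\setminus O))$ for every solution $O$. An *ordinary* prize-collecting $r$-approximation omits the factor $r$ on the left.
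* A *$\gamma$-half-cover algorithm* receives arbitrary nonnegative profits $q$ and a budget $B$. It returns a solution $T$ with $c(T)\le\gamma B$ and $q(T)\ge q(O)/2$ for every solution $O$ of cost at most $B$.

**The main reduction.** Section 2 proves the following theorem.

**Theorem 1.** *Consider a covering problem that has a $\gamma$-half-cover algorithm. Its generalized partial cover version can be approximated in polynomial time*

*(a) within $r+6\gamma$, if the problem has an $r$-LMP algorithm;*

*(b) within $r+(6+3\log_2(r+1))\gamma$, if it has an ordinary prize-collecting $r$-approximation.*

*Conversely, a $\rho$-approximation for generalized partial cover yields a $\rho$-half-cover algorithm and a $2\rho$-LMP algorithm.*

Thus the best factor for partial cover is, up to a constant, the sum of the best LMP and half-cover factors. Neither term can be dropped. Explicit set cover has $\gamma=O(1)$ and is hard to approximate within $o(\log|U|)$ [9]. Submodular costs given by an oracle have $r=1$ and admit only polynomially large factors [27].

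The algorithm keeps a *reference set* $R$ that misses at most $\Delta$ of the profit covered by an optimal solution. It calls the prize-collecting algorithm, with penalties on $R$ alone, to cover most of $R$ cheaply. It then makes a few half-cover calls. Either the quota is met, or the result is a reference set with error $\Delta/2$. In the latter case we remember the covered set and discard everything we bought, so only the last phase is paid for. The idea is similar in spirit to iterative compression [26].

### 1.2 Designing half-cover algorithms

For cuts, half-cover reduces to *small-set expansion*. Let $G=(V,E)$ be an undirected graph with $n$ vertices and nonnegative integer edge costs. Write $\delta(S)$ for the cost of the edges leaving $S$, and let
$$\Phi(s)=\min\{\delta(S)/|S| : 0<|S|\le s\}.$$
Räcke's decomposition approximates $\Phi(s)$ within $O(\log n)$. Bansal et al. [5] achieve $O(\sqrt{\log n\,\log(n/s)})$ with sets of size $(1+\epsilon)s$. For $s=\sqrt n$, say, both bounds are logarithmic. We cannot avoid such sizes, since the missing part of a quota may be small even when the quota is $n/3$. Section 4 proves the following theorem.

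**Theorem 2.** *For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm that, given $G$ and a positive integer $s$, finds with high probability a nonempty set $S$ satisfying*
$$|S|\le(1+\epsilon)s\qquad\text{and}\qquad \delta(S)/|S|\le O(\log^{3/4}n)\cdot\Phi(s).$$

The algorithm rounds a semidefinite program in two stages. First, heat diffusion cuts out pieces of size $O(e^\tau s)$, at a loss of $O(\log n/\sqrt\tau)$. The semidefinite solution remains valid inside these pieces. Orthogonal separators then reduce the size to $(1+\epsilon)s$, at a loss of $O(\sqrt{\tau\log n})$. The two losses add, and we take $\tau=\sqrt{\ln n}$.

The tradeoff between size and expansion in the first stage comes from Arora, Barak and Steurer [1]; see also [17, 21, 22]. Those results, like [24], have Cheeger-type guarantees involving the square root of the optimum. To obtain an approximation ratio, we use the chaining argument of [2, 18] to build a random Lipschitz function with bounded covariance. The second stage follows [8, 5]. The new steps are the covariance bound and the composition of the two stages.

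Section 3 derives the $O(\log^{3/4}n)$-approximations for single-source partial multicut (Theorem 7) and for $b$-balanced cut with fixed $b<1/2$ (Theorem 8).

## 2 The Implicit Partial Cover Algorithm

### 2.1 Preliminaries

We assume that profits and costs are nonnegative integers, and that set costs have a known upper bound $c_{\max}$ of polynomial bit length. The cost and the elements of a set are computable in polynomial time from its description. We also assume that the instance is feasible and that $P$ is a positive integer. Subroutines that succeed with high probability are allowed, in which case the conclusions also hold with high probability.

Figure 1 states the algorithm in terms of two procedures, Compress and Extend, which we will implement in two different ways. The analysis refers to a fixed, unknown set $O$ with $p(O)\ge P$. Whenever $p(T)<P$, we require $T'=\mathrm{Extend}(T)$ to satisfy
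$$T'\supseteq T\qquad\text{and}\qquad p(T'\setminus T)\ge\tfrac12\,p(O\setminus T).\tag{2.1}$$

> 1. Set $R=\emptyset$ and $\Delta=\Delta_0$.
> 2. While $\Delta\ge1$, perform a phase:
>    * (a) Set $T=\mathrm{Compress}(R,\Delta)$ and $\xi=p(R\setminus T)/\Delta$.
>    * (b) While $p(T)<P$, but at most $\lceil\log_2(1+\xi)\rceil+3$ times, set $T=\mathrm{Extend}(T)$.
>    * (c) If $p(T)\ge P$, return $T$. Otherwise, let $R$ be the set covered by $T$, and halve $\Delta$.
> 3. Report failure.

Figure 1: The partial cover algorithm

### 2.2 Improving the reference set

**Lemma 3.** *Suppose that $P\le p(O)\le\Delta_0$ and that (2.1) holds. Then every phase starts with*
$$p(R)<P,\qquad p(O\setminus R)\le\Delta,\qquad p(R\setminus O)\le\Delta,$$
*and the algorithm returns a set of profit at least $P$ within $\log_2\Delta_0+1$ phases.*

**Proof.** The third inequality follows from the first two, since $p(R)<p(O)$ implies $p(R\setminus O)<p(O\setminus R)$. The first two hold initially.

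Consider a phase that ends with $p(T)<P$, and suppose for contradiction that $p(O\setminus T)>\Delta/2$. As $T$ only grows, this inequality holds throughout step (b). The deficit $P-p(T)$ is always at most $p(O\setminus T)$. By (2.1), each extension therefore at least halves the deficit, and also lowers it by more than $\Delta/4$.

After step (a), the deficit is at most $p(O\setminus R)+p(R\setminus T)\le(1+\xi)\Delta$. After $\lceil\log_2(1+\xi)\rceil+1$ extensions it is at most $\Delta/2$, and two more eliminate it. This contradiction shows that the inequalities still hold after the update in step (c).

Finally, they imply $\Delta\ge p(O\setminus R)\ge P-p(R)\ge1$, so step 3 is never reached. ∎

### 2.3 Deriving the approximation factor

Let $O$ be an optimal solution, of cost $\mathrm{OPT}$. Take $\Delta_0=p(U)$ and a parameter $B>0$.

* Compress calls the prize-collecting algorithm with penalty $\frac{\gamma B}{r\Delta}p(e)$ for $e\in R$, and zero elsewhere.
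* Extend calls the half-cover algorithm with budget $B$ and the profits $p$ restricted to $U\setminus T$, and adds the answer to $T$.

If $B\ge\mathrm{OPT}$, then (2.1) holds.

**Lemma 4.** *If $B\ge\mathrm{OPT}$, the returned solution costs at most $r\cdot\mathrm{OPT}+5\gamma B$ in case (a), and at most $r\cdot\mathrm{OPT}+(5+2\log_2(r+1))\gamma B$ in case (b).*

**Proof.** Let $T_0$ be the output of Compress in the last phase. By Lemma 3, $O$ incurs a penalty of at most $\gamma B/r$ in that call. In case (a), this gives
$$c(T_0)+\gamma B\xi\le r\cdot\mathrm{OPT}+\gamma B.$$
Since $\lceil\log_2(1+\xi)\rceil\le\lceil\xi\rceil$, there are at most $\xi+4$ extensions, each costing at most $\gamma B$. The terms in $\xi$ cancel, and the first bound follows.

In case (b), we have $c(T_0)+\gamma B\xi/r\le r\cdot\mathrm{OPT}+\gamma B$. Hence $\xi\le r(r+1)$, and there are at most $2\log_2(r+1)+4$ extensions. ∎

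We try a geometric sequence of values $B$ with ratio $6/5$, starting at $1/((6+2r)\gamma)$ and ending above $|U|c_{\max}$. We keep the cheapest feasible result. If $\mathrm{OPT}>0$, some $B$ lies in $[\mathrm{OPT},\frac65\mathrm{OPT}]$. If $\mathrm{OPT}=0$, the first value gives cost below 1, hence cost zero. This proves (a) and (b). The next lemma completes the proof of Theorem 1.

**Lemma 5.** *A $\rho$-approximation for generalized partial cover yields a $\rho$-half-cover algorithm and a $2\rho$-LMP algorithm.*

**Proof.** Given profits $q$, scaled to integers, and a budget $B$, let $Q$ be the largest profit attainable within $B$. Call a quota *successful* if the algorithm meets it at cost at most $\rho B$. All quotas up to $Q$ are successful, and $q(U)+1$ is not. Binary search finds a successful quota whose successor is unsuccessful, and such a quota is at least $Q$. We thus obtain profit at least $Q$ at cost at most $\rho B$.

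Given penalties $\pi$, do this with $q=\pi$ for $B=0,1,2,4,\dots$, and return the answer minimizing $c(T)+2\rho\,\pi(U\setminus T)$. For an optimal prize-collecting solution $O$, one of the answers has $c(T)\le2\rho\,c(O)$ and $\pi(U\setminus T)\le\pi(U\setminus O)$. ∎

## 3 Applications

Let $\alpha=O(\log^{3/4}n)$ bound the factor of Theorem 2, with $\epsilon=1$, on all graphs constructed in this section. Each of them has $O(n^2)$ vertices. We condition on the high-probability event that all randomized calls succeed. To *guess* a value means to try all candidates and keep the best valid outcome.

**Lemma 6.** *Given a graph and a positive integer $s\le|V|$, we can find a set $A$ with $\frac34s\le|A|\le3s$ such that $\delta(A)\le12\alpha\,\delta(O)$ for every set $O$ of size $s$.*

**Proof.** Start with $A=\emptyset$. While $|A|<\frac34s$, apply Theorem 2 to $G-A$ with size bound $s$, and add the result $S$ to $A$. Each $S$ has at most $2s$ vertices. The set $O\setminus A$ has more than $s/4$ vertices, and its boundary in $G-A$ costs at most $\delta(O)$. Hence $\delta_{G-A}(S)\le4\alpha\,\delta(O)|S|/s$. Summing over the added sets proves the claim. ∎

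### 3.1 Single-source multicut

Here we are given a source $z$, profits on the other vertices, and a quota. We must delete a cheapest set of edges so that the vertices separated from $z$ meet the quota. This is generalized partial multicut [11, 15] with all pairs sharing an endpoint. Equivalently, it asks for a minimum cut whose source side has bounded weight. Hayrapetyan et al. [13] gave bicriteria algorithms that may violate the weight bound. Without violation, the best factor we know of is $O(\log n)$, through [23].

**Theorem 7.** *On undirected graphs, single-source generalized partial multicut has a randomized polynomial-time $O(\log^{3/4}n)$-approximation.*

**Proof.** Let $\mathcal S$ consist of all $S\subseteq V\setminus\{z\}$, with cost $\delta(S)$. Given penalties, join every vertex $v\neq z$ to a new sink by an edge of cost $\pi(v)$. A minimum cut between $z$ and the sink solves the prize-collecting problem exactly, so $r=1$. By Theorem 1, it suffices to give a $12\alpha$-half-cover algorithm.

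Given $q$ and $B$, let $O$ be a most profitable solution of cost at most $B$. Since $\delta$ is subadditive, we may take $O$ to be a single set. We may also assume $q(O)>0$. Guess $Q$ with $Q\le q(O)\le\frac54Q$, and define
$$w(z)=34n,\qquad w(v)=1+\lfloor 8n\min\{q(v),Q\}/Q\rfloor\quad(v\ne z).$$
Then $8n\le w(O)\le11n$. Turn each vertex $v$ into a star by attaching $w(v)-1$ leaves with edges of cost greater than $12\alpha B$. Guess $s=w(O)$, and apply Lemma 6.

The resulting set has boundary cost at most $12\alpha B$, so it is a union of complete stars. Let $S$ be the set of their centers. We have $6n\le w(S)\le33n$. The upper bound excludes $z$. The lower bound gives $q(S)\ge(6n-n)Q/(8n)\ge q(O)/2$. ∎

### 3.2 Balanced cut

A cut is *$b$-balanced* if each side has at least $bn$ vertices. The algorithms of Leighton and Rao [19] and of Arora, Rao and Vazirani [2] relax the balance. Feige and Krauthgamer [10] obtained the first polylogarithmic approximation that preserves it, and Räcke [23] improved the factor to $O(\log n)$.

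**Theorem 8.** *For every fixed $b\in(0,1/2)$, there is a randomized polynomial-time algorithm that finds, with high probability, a $b$-balanced cut of an undirected graph whose cost is $O(\log^{3/4}n)$ times that of the cheapest $b$-balanced cut.*

**Proof.** Put $\eta=\frac12-b$ and $\Delta_0=\eta n/3$. The case $\mathrm{OPT}=0$ is a subset-sum problem on component sizes. Otherwise, guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

*Reducing to a one-sided quota.* We use the algorithm of [2], which finds a cut within a factor $\sigma=O(\sqrt{\log n})$ of the edge expansion $\min_{0<|A|\le|V|/2}\delta(A)/|A|$.

Start with the partition $\{V\}$, and call a part *large* if it has more than $\eta n$ vertices. Split a large part $Y$ whenever that algorithm, run on $G[Y]$, returns a cut of cost at most $\sigma B|A|/\Delta_0$, where $A$ is the smaller side. Each vertex is on the smaller side at most $\log_2(1/\eta)+1$ times. The set $F$ of edges between the final parts therefore has cost $O(B\sqrt{\log n})$.

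Every remaining large part has edge expansion greater than $B/\Delta_0$. Fix an optimal cut. It divides each large part into a majority and a minority, and the minorities have at most $\Delta_0$ vertices in total. There are fewer than $1/\eta$ large parts, so we can guess which side holds each majority. Let $V_1$ and $V_2$ be the unions of the large parts assigned to the two sides.

Suppose that $|V_1|,|V_2|\le(1-b)n$. Add small parts to $V_1$ until it has at least $bn$ vertices, which is possible since $n-|V_2|\ge bn$. The result has at most $\max\{|V_1|,(b+\eta)n\}\le(1-b)n$ vertices. It defines a $b$-balanced cut of cost at most $c(F)$.

Otherwise, say $|V_2|>(1-b)n$. Let $H=G[V_2]$, and let $O\subseteq V_2$ be the union of the minorities in $V_2$. Put $P=\lceil bn\rceil-|V\setminus V_2|\ge1$. Since the optimal cut is $b$-balanced,
$$P\le|O|\le\Delta_0\qquad\text{and}\qquad\delta_H(O)\le B.$$

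*Meeting the quota.* Run Figure 1 on $V_2$ with unit profits and the following procedures.

* Compress minimizes $\delta_H(T)+(B/\Delta)|T\triangle R|$ by a minimum cut computation.
* Extend applies Lemma 6 to $H-T$ for every admissible $s\le\Delta_0$. It adds to $T$ the largest answer $A$ with $\delta_{H-T}(A)\le12\alpha B$.

The choice $s=|O\setminus T|$ shows that (2.1) holds. Lemma 3 then gives $|O\triangle R|\le2\Delta$. Comparing with $O$, the output of Compress satisfies $\delta_H(T)\le3B$ and $|T\triangle R|\le3\Delta$. In particular, $\xi\le3$, so a phase has at most five extensions. The returned set has $\delta_H(T)\le(3+60\alpha)B$.

Each procedure starts from a set of at most $P-1$ vertices and increases its size by at most $3\Delta_0=\eta n$. Hence $P\le|T|\le P-1+\eta n$. The set $(V\setminus V_2)\cup T$ therefore has between $bn$ and $n/2$ vertices, and its boundary costs at most $c(F)+\delta_H(T)=O(\log^{3/4}n)\cdot B$. ∎

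### 3.3 Steiner forest

One of the implicit problems named in [15] is $k$-Steiner forest. Its elements are vertex pairs, and an edge set covers the pairs it connects. Hajiaghayi and Jain [12] gave an ordinary prize-collecting 3-approximation, so Theorem 1(b) applies.

**Theorem 9.** *Any $\gamma$-half-cover algorithm for Steiner forest yields a $(3+12\gamma)$-approximation for $k$-Steiner forest, even with arbitrary profits.*

## 4 The Small-Set Expansion Algorithm

This section proves Theorem 2. We assume $n\ge3$. If $\Phi(s)=0$, a connected component of the positive-cost edges is an optimal answer, so we may assume $\Phi(s)\ge1/n$. As is customary, we describe semidefinite programs and matrix exponentials as computed exactly; polynomially many bits of precision suffice.

### 4.1 Obtaining unit vectors

Consider the following relaxation, with a vector $x_v$ for each vertex:
$$
\begin{aligned}
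\text{minimize}\quad&\sum_{uv\in E}c_{uv}\|x_u-x_v\|^2&&\text{(SDP)}\\
\text{subject to}\quad&\sum_v\|x_v\|^2=1,\\
&\sum_v\langle x_u,x_v\rangle\le s\|x_u\|^2\qquad\forall u\in V,\\
&\text{squared distances on }\{x_v\}\cup\{0\}\text{ obey the triangle inequality.}
\end{aligned}
$$
Its value $\nu$ is at most $\Phi(s)$: take $x_v=|S|^{-1/2}$ on an optimal set $S$, and zero elsewhere.

The second constraint is mentioned in [5] as an alternative to spreading constraints on distances. We need this form because it bounds an operator norm. For the related $k$-partitioning problem, a relaxation with distance constraints alone has a logarithmic gap [16].

**Lemma 10.** *We can find a nonempty set $Y\subseteq V$ and unit vectors $\psi_v$, $v\in Y$, such that:*

1. *$d(u,v)=\|\psi_u-\psi_v\|^2$ obeys the triangle inequality;*
2. *the Gram matrix of the vectors is entrywise nonnegative and has row sums at most $s$;*
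3. *$\delta(Y)+\sum_{uv\in E(Y)}c_{uv}\,d(u,v)\le3\nu|Y|$.*

**Proof.** We use the normalization of [8]. Put $a_v=\|x_v\|^2$ and $a_{uv}=\langle x_u,x_v\rangle$. The triangle inequalities involving the origin give $0\le a_{uv}\le\min\{a_u,a_v\}$ and $|a_u-a_v|\le\|x_u-x_v\|^2$.

On the vertices with $a_v>0$, define
$$\langle\psi_u,\psi_v\rangle=a_{uv}\cdot\min\{1/a_u,1/a_v\}.$$
This is an entrywise product of positive semidefinite matrices, so the vectors exist. They have unit length and satisfy property 2.

For property 1 we need $\langle\psi_u,\psi_v\rangle+\langle\psi_v,\psi_w\rangle\le1+\langle\psi_u,\psi_w\rangle$. We know that $a_{uv}+a_{vw}\le a_v+a_{uw}$, and we may assume $a_u\ge a_w$. If $a_v\ge a_u$, the left side is at most $1+a_{uw}/a_v\le1+a_{uw}/a_u$. Otherwise, it is at most
$$\frac{a_{uw}+(a_v-a_{vw})}{a_u}+\frac{a_{vw}}{a_v}\le\frac{a_{uw}}{a_u}+1.$$

Finally, $\max\{a_u,a_v\}\,d(u,v)=2(\max\{a_u,a_v\}-a_{uv})\le2\|x_u-x_v\|^2$. Let $Y_\theta=\{v:a_v>\theta\}$, and integrate over $\theta>0$. The integral of $|Y_\theta|$ is 1. The integrals of the two terms on the left of property 3 are at most $\nu$ and $2\nu$. Hence some nonempty $Y_\theta$ satisfies property 3. ∎

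Put $N=|Y|$ and $\phi=3\nu+1/n\le4\Phi(s)$. Choose positive lengths $\ell_{uv}\ge d(u,v)$ for the edges of $G[Y]$, by a slight increase, so that $\sum_{e\in E(Y)}c_e\ell_e\le\phi N$. Give each $v\in Y$ the *mass*
$$m_v=1+\frac1\phi\sum_{e\in E(Y):\,v\in e}c_e\ell_e.$$
Then $m(Y)\le3N$. The lengths and masses stay fixed from now on. Figure 2 shows the algorithm, in which
$$\tau=\sqrt{\ln n}\qquad\text{and}\qquad Q=3072\,e^\tau s.$$

> 1. Solve (SDP), and compute $Y$ and $\psi$ by Lemma 10.
> 2. Set $W=Y$. While $|W|\ge N/2$, remove from $W$ a piece of size at most $Q$, using Lemma 14. Call the pieces $S_1,\dots,S_j$.
> 3. Sample an orthogonal separator $T$ of the vectors $\psi$, using Theorem 15, and form the sets $T\cap S_i$.
> 4. Repeat step 3 polynomially many times. Among the nonempty sets of permitted size, return one minimizing $\delta(S)/|S|$.

Figure 2: The small-set expansion algorithm

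### 4.2 A Lipschitz function with bounded covariance

The objects in this subsection are used only in the analysis. Fix a nonempty $W\subseteq Y$. Let $g$ be a standard Gaussian vector, and put $X_v=\langle g,\psi_v\rangle$ for $v\in W$.

We use two standard facts. An $L$-Lipschitz function of $g$ has variance at most $L^2$ (the Gaussian Poincaré inequality). The maximum of at most $n$ standard normal variables has expectation at most $\sqrt{2\ln n}$.

Let $\zeta=1/12$ and $\kappa=\kappa_0/\sqrt{\ln n}$, where $\kappa_0>0$ is a sufficiently small absolute constant. Join $u,v\in W$ when $d(u,v)\le\kappa$ and $|X_u-X_v|\ge\zeta$. Let $\mathcal M$ be a maximal matching of this graph, chosen by a fixed rule that depends only on the graph.

The next lemma is the chaining bound of [2, 18]. For completeness we include a proof, in the style of [6].

**Lemma 11.** $\mathbb E|\mathcal M|\le|W|/1152$.

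**Proof.** Write $\mathbb E|\mathcal M|=\mu|W|$, and assume $\mu>0$. Each matched pair has a lower and an upper endpoint, according to $X$. Replacing $g$ by $-g$ preserves $\mathcal M$ and exchanges these roles. A vertex $v$ therefore has the same probability $p_v$ of playing either role, and $\sum_vp_v=\mu|W|$.

Let $H_k(v)=\max\{X_u-X_v:u\in W,\ d(u,v)\le k\kappa\}$. This function of $g$ is $\sqrt{k\kappa}$-Lipschitz, so its variance is at most $k\kappa$. If $v$ is matched to an upper endpoint $u$, the triangle inequality gives
$$H_{k+1}(v)\ge H_k(u)+\zeta.$$

Sum this over $\mathcal M$ and take expectations. The covariance of $H_k(v)$ or $H_{k+1}(v)$ with an event of probability $p_v$ has absolute value at most $\sqrt{(k+1)\kappa p_v}$. Also, $\sum_v\sqrt{p_v}\le|W|\sqrt\mu$. Thus $\Gamma_k=\sum_vp_v\,\mathbb EH_k(v)$ satisfies
$$\Gamma_{k+1}\ge\Gamma_k+|W|\left(\zeta\mu-2\sqrt{(k+1)\kappa\mu}\right).$$

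For $k<J=\lfloor\zeta^2\mu/(16\kappa)\rfloor$, the increment is at least $\zeta\mu|W|/2$. On the other hand, $\Gamma_0=0$ and $\Gamma_J\le\mu|W|\sqrt{2\ln n}$. Hence $J\le2\sqrt{2\ln n}/\zeta$, and
$$\mu<16\kappa(J+1)/\zeta^2=O(\kappa_0).$$
The claim follows when $\kappa_0$ is small enough. ∎

Put $\Lambda=2/\kappa=O(\sqrt{\log n})$.

**Lemma 12.** *There is a random vector $F\in\mathbb R^W$ such that:*

1. *$|F_u-F_v|\le\Lambda\,d(u,v)$ for all $u,v\in W$, always;*
2. *$\mathbb E\langle a,F\rangle^2\le s$ for every unit vector $a\in\mathbb R^W$;*
3. *$\mathbb E\|F\|^2\ge|W|/64$.*

**Proof.** The vectors satisfying property 1 form a closed, convex, centrally symmetric set $\mathcal K$. Let $F$ be the Euclidean projection of $X$ onto $\mathcal K$.

The Gram matrix of $(\psi_v)_{v\in W}$ is symmetric and nonnegative with row sums at most $s$. Its operator norm is therefore at most $s$, and $g\mapsto X$ is $\sqrt s$-Lipschitz. Projection onto $\mathcal K$ is odd and 1-Lipschitz. Consequently, $\langle a,F\rangle$ is an odd, $\sqrt s$-Lipschitz function of $g$. It has mean zero and variance at most $s$, which is property 2.

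For property 3, we exhibit a member of $\mathcal K$ that is correlated with $X$. Let $\bar X_v$ be $X_v$ clipped to $[-1,1]$, and let $W_0$ be the set of unmatched vertices. By maximality of $\mathcal M$ and the choice of $\Lambda$, we have $|\bar X_u-\bar X_v|\le\zeta+\Lambda d(u,v)$ for all $u,v\in W_0$. Define
$$F'_v=\min\Big\{1,\ \min_{u\in W_0}\big(\bar X_u+\Lambda d(u,v)\big)\Big\}.$$
Then $F'\in\mathcal K\cap[-1,1]^W$, and $|F'_v-\bar X_v|\le\zeta$ on $W_0$. By Lemma 11,
$$\mathbb E\|F'-\bar X\|^2\le\zeta^2|W|+8\,\mathbb E|\mathcal M|\le|W|/72.$$
Gaussian integration by parts gives $\mathbb E[X_v\bar X_v]=\mathbb P(|X_v|\le1)>0.68$. Since $\mathbb E\|X\|^2=|W|$, Cauchy–Schwarz yields
$$\mathbb E\langle X,F'\rangle\ge(0.68-72^{-1/2})|W|\ge|W|/2.$$

Now $F'/2\in\mathcal K$, so $\|X-F\|\le\|X-F'/2\|$. Expanding the squares,
$$2\langle X,F\rangle\ge\langle X,F'\rangle-\|F'\|^2/4\ge\langle X,F'\rangle-|W|/4.$$
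Thus $\mathbb E\langle X,F\rangle\ge|W|/8$. One more application of Cauchy–Schwarz gives property 3. ∎

### 4.3 Cutting out moderately large pieces

Let $W\subseteq Y$ satisfy $|W|\ge N/2$. Let $\mathcal L$ be the Laplacian of $G[W]$ with weights $c_e/\ell_e$, so that
$$f^\top\mathcal Lf=\sum_{uv\in E(W)}\frac{c_{uv}}{\ell_{uv}}\,(f(u)-f(v))^2.$$
Define
$$M=\mathrm{diag}(m_v)_{v\in W},\qquad A=M^{-1/2}\mathcal LM^{-1/2},\qquad\lambda=256\Lambda^2\phi.$$

**Lemma 13.** *The matrix $A$ has at least $N/(256s)$ eigenvalues in $[0,\lambda]$.*

**Proof.** The vector $F$ of Lemma 12 always satisfies
$$F^\top\mathcal LF\le\Lambda^2\sum_{e\in E(W)}c_e\ell_e\le2\Lambda^2\phi|W|.$$
Expand $F$ in an orthonormal eigenbasis of $\mathcal L$. The eigenvectors with eigenvalue above $\lambda$ contribute at most $|W|/128$ to $\mathbb E\|F\|^2$. The others must contribute at least $|W|/128$, and each contributes at most $s$. So there are at least $|W|/(128s)\ge N/(256s)$ of them.

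Since every $m_v\ge1$, the Courant–Fischer theorem shows that each eigenvalue of $A$ is at most the corresponding eigenvalue of $\mathcal L$. ∎

The next lemma adapts the heat-kernel argument of [1, 21] to our lengths and masses.

**Lemma 14.** *We can find in polynomial time a nonempty $S\subseteq W$ with $|S|\le Q$ and*
$$\delta_{G[W]}(S)\le D_1\phi\,m(S),\qquad\text{where }D_1=32\Lambda\sqrt{(\ln n)/\tau}.$$

**Proof.** Put $t=\tau/\lambda$ and $Z=\operatorname{tr}e^{-tA}$. Lemma 13 gives $Z\ge e^{-\tau}N/(256s)=12N/Q$. Also $Z\ge1$, since $A$ annihilates the vector $(\sqrt{m_v})_v$.

Let $\lambda_i$ be the eigenvalues of $A$. The distribution $(e^{-t\lambda_i}/Z)_i$ has entropy $t\operatorname{tr}(Ae^{-tA})/Z+\ln Z$, and this is at most $\ln n$. Hence
$$\operatorname{tr}(Ae^{-tA})\le Z(\ln n)/t.$$

Write $\|f\|_m^2=\sum_vm_vf(v)^2$. For $u\in W$, let $f_u$ be column $u$ of $M^{-1/2}e^{-tA/2}$. It is nonnegative because the off-diagonal entries of $-A$ are nonnegative. Direct calculation gives
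$$\sum_vm_vf_u(v)=\sqrt{m_u},\qquad\sum_u\|f_u\|_m^2=Z,\qquad\sum_uf_u^\top\mathcal Lf_u=\operatorname{tr}(Ae^{-tA}).$$

Let $h_u=\max\{f_u-\sqrt{m_u}/Q,\,0\}$, coordinatewise. By the first identity, its support has mass at most $Q$, and hence at most $Q$ vertices. Since $h_u(v)^2\ge f_u(v)^2-2f_u(v)\sqrt{m_u}/Q$, we have
$$\sum_u\|h_u\|_m^2\ge Z-2m(W)/Q\ge Z-6N/Q\ge Z/2.$$
Truncation does not increase the quadratic form of $\mathcal L$. Therefore some nonzero $h=h_u$ satisfies
$$h^\top\mathcal Lh\le\frac{2\lambda\ln n}{\tau}\,\|h\|_m^2.$$

By Cauchy–Schwarz and the definition of the masses,
$$
\begin{aligned}
\sum_{vw\in E(W)}c_{vw}\,|h(v)^2-h(w)^2|
&\le\sqrt{h^\top\mathcal Lh}\cdot\sqrt{\sum_{vw\in E(W)}c_{vw}\ell_{vw}\,(h(v)+h(w))^2}\\
&\le\sqrt{\frac{2\lambda\ln n}{\tau}}\cdot\sqrt{2\phi}\cdot\|h\|_m^2\\
&=D_1\phi\,\|h\|_m^2.
\end{aligned}
$$
For the level sets $S_\theta=\{v:h(v)^2>\theta\}$, the left side equals $\int_0^\infty\delta_{G[W]}(S_\theta)\,d\theta$, while $\|h\|_m^2=\int_0^\infty m(S_\theta)\,d\theta$. Some nonempty level set is therefore as required. ∎

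The pieces $S_1,\dots,S_j$ of step 2 are disjoint and together contain more than $N/2$ vertices. The edges of $G[Y]$ cut in this step cost at most $D_1\phi\,m(Y)\le3D_1\phi N$. Since $\delta(Y)\le\phi N$, the boundaries in $G$ satisfy
$$\sum_i\delta(S_i)\le(1+6D_1)\phi N.\tag{4.1}$$

### 4.4 Reducing the size

We use the orthogonal separators of Chlamtáč, Makarychev and Makarychev, in the form given in [5, Definition 2.2 and Theorem 2.2], specialized to unit vectors.

**Theorem 15 ([8]).** *Consider at most $n$ unit vectors whose squared distances $d$, with the origin included, obey the triangle inequality. Fix $\epsilon\in(0,1)$, and let $2\le K\le\mathrm{poly}(n)$. One can sample in polynomial time a subset $T$ such that, for some $p_0\ge1/\mathrm{poly}(n)$ and $D_2=O(\sqrt{\log n\log K})$:*

1. *$\mathbb P(v\in T)=p_0$ for every $v$;*
2. *$\mathbb P(u,v\in T)\le p_0/K$ whenever $d(u,v)\ge\epsilon$;*
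3. *$T$ contains exactly one of $u,v$ with probability at most $p_0D_2\,d(u,v)$.*

**Proof of Theorem 2.** We may assume $\epsilon<1$. The vectors $\psi_v$ have nonnegative inner products, so their triangle inequalities extend to the origin. Apply Theorem 15 with $K=2Q/(\epsilon s)=O(e^\tau)$. Call $T\cap S_i$ *good* if it has at most $(1+2\epsilon)s$ vertices.

Fix $u\in S_i$. If $d(u,v)<\epsilon$, then $\langle\psi_u,\psi_v\rangle>1-\epsilon/2$. By the bound on row sums, there are at most $(1+\epsilon)s$ such vertices $v$. Conditioned on $u\in T$, the expected number of other vertices in $T\cap S_i$ is at most $Q/K=\epsilon s/2$. By Markov's inequality, $T\cap S_i$ is then good with probability at least $1/2$. The total size $\Sigma$ of the good sets thus satisfies
$$\mathbb E\Sigma\ge p_0N/4.$$

An edge leaving $T\cap S_i$ either leaves $S_i$ from a vertex of $T$, or lies inside $S_i$ and is separated by $T$. By (4.1),
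$$\mathbb E\sum_i\delta(T\cap S_i)\le p_0D\phi N,\qquad\text{where }D=1+6D_1+D_2.$$

It follows that $\Sigma-\sum_i\delta(T\cap S_i)/(8D\phi)$ has expectation at least $p_0N/8$. This variable never exceeds $N$, so it is positive with probability at least $p_0/8$. When it is positive, some nonempty good set $S$ satisfies
$$\delta(S)/|S|\le8D\phi\le32D\,\Phi(s).$$
Polynomially many repetitions produce such a set with high probability. Finally, $\tau=\sqrt{\ln n}$ gives
$$D=O\!\left(\frac{\log n}{\sqrt\tau}+\sqrt{\tau\log n}\right)=O(\log^{3/4}n).$$
Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## 5 Concluding Remarks

**Minimum bisection.** Theorem 8 needs $b<1/2$, because the algorithm may overshoot its quota. When both sides must have exactly $n/2$ vertices, the sizes of the available pieces must also solve a subset-sum problem. Whether Theorem 2 leads to an $o(\log n)$-approximation in this case remains open.

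**Improved approximation factor.** The exponent $3/4$ comes from balancing two rounding stages, and we know no matching gap for (SDP). Any improvement of Theorem 2, down to $O(\sqrt{\log n})$, carries over to Theorems 7 and 8. Under the Small-Set Expansion Hypothesis, no constant factor is possible for $1/3$-balanced cut [25].

**Arbitrary demand pairs.** Partial multicut with unrestricted pairs contains multicut, whose logarithmic factor we do not improve. Our rounding controls the number of vertices in a piece, whereas multicut requires every specified pair to be separated.
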